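# Compressible Inputs Escape the Quadratic Barrier: Tight Black-Box Attacks and Defenses for $\ell_2$ Norm Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed linear sketch with $k$ rows can answer about $k^2$ adaptive norm queries on arbitrary vectors, and an unlimited number on sparse vectors. We study the *compressible* inputs between these extremes: vectors with $\|v\|_p\le1$ for some $1<p<2$. Let $q=p/(p-1)$.

For $4/3\le p<2$ and large ambient dimension, we prove that the optimal number of adaptive queries at constant accuracy is $\tilde\Theta(k^{q/2+2/p})$. The exponent rises from $2$ to $7/2$ as $p$ falls to $4/3$. For smaller $p$ we determine the exponent to within less than one, and it tends to infinity as $p\to1$.

The upper bound is an efficient attack that applies to every sketching matrix and every query responder. The matching defense uses a Gaussian matrix and a new responder, which estimates arbitrary Lipschitz statistics. Even the standard estimator with added noise supports $\tilde\Omega(k^{q/2+1})$ queries.

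## 1 Introduction

Linear sketching replaces a vector $v\in\mathbb R^n$ by a short summary $Av\in\mathbb R^k$. The Johnson–Lindenstrauss (JL) transform [JL84] and the AMS sketch [AMS99] estimate $\|v\|_2$ from this summary. Sketches can be combined only if they use the same matrix, so $A$ is usually sampled once and then reused.

Reuse lets an adversary learn about $A$. In the *black-box model*, the following steps are repeated.

1. The adversary picks $v$, possibly using earlier responses.
2. The system computes $Av$.
3. A *responder*, which knows $A$ and may use memory and randomness, sees $Av$ and returns an estimate.

For nonadaptive queries at constant accuracy, a JL matrix remains reliable for exponentially many steps. For adaptive queries, responders based on differential privacy or subsampling support $\tilde\Omega(k^2)$ steps [HKM+20, Bla23]. Recent work improves their dependence on the accuracy [CS26, GLL+26].

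On the negative side, Hardt and Woodruff [HW13] gave an attack of polynomial size on every matrix. Ahmadian, Cohen and Stemmer [ACS25] used $\tilde O(k^2)$ signal-plus-noise queries to compromise the optimal estimator for their query distribution. Cohen and Stemmer [CS26] then forced errors from every responder with $O(k^2\log k)$ queries. The quadratic bound is therefore tight for unrestricted inputs.

Both quadratic attacks spread a constant fraction of each query's energy over at least $k$ coordinates. It is observed in [ACS25] that some density is essential, since a sparse query can be recovered exactly and its answer then reveals nothing. Likewise, a single small sketch has error at most $\alpha\|v\|_1$ on all inputs [NNW14].

These extremes leave out a standard model of data. Frequency vectors and transform coefficients are often modeled by a power law, in which the $j$th largest entry is of order $j^{-z}$. For $1/2<z<1$, such vectors have unbounded $\ell_1$ norm but bounded $\ell_p$ norm for $p>1/z$. Deterministic sketches with $\ell_p$ error use about $n^{2-2/p}$ rows [GM07]. Dense–sparse tradeoffs [BEO22, WZ24] apply to streams, in which consecutive vectors differ by one update. For general adaptive queries from an $\ell_p$ ball of large dimension, we know of no earlier guarantee beyond $k^2$.

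### 1.1 Overview of contributions

Let $B_p^n=\{v\in\mathbb R^n:\|v\|_p\le1\}$. A distribution over $k\times n$ matrices, together with a responder, *survives* $r$ queries if the following holds against every adaptive adversary with queries in $B_p^n$: with probability at least $2/3$, all $r$ responses are within $\alpha$ of the true $\ell_2$ norm. The *lifetime* is the supremum of such $r$ over all distributions and responders.

**Theorem 1.1 (Lifetime on compressible inputs).** Fix $1<p<2$ and $0<\alpha<1/2$, and let $q=p/(p-1)$. There is a constant $C$ such that the following holds for $Ck^{q/2}\le n\le k^{O(1)}$.

1. If $p\ge4/3$, the lifetime is $\tilde\Theta(k^{q/2+2/p})$.
2. If $p<4/3$, it lies between $\tilde\Omega(k^{q/2+3-2/p})$ and $\tilde O(k^{q/2+2/p})$.

The same bounds hold for point queries, where each query names a coordinate to be estimated.

| $p$ | $2$ (known) | $3/2$ | $4/3$ | $10/9$ | $1$ (known) |
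|---|---|---|---|---|---|
| Lifetime, up to logarithms | $k^2$ | $k^{17/6}$ | $k^{7/2}$ | $k^{6.2}$ to $k^{6.8}$ | unlimited |

The lower bound on $n$ is necessary up to logarithms, since below it one sketch is accurate on all of $B_p^n$ (Section 6.2). Informally, the exponent has two sources. The adversary must learn $k^{q/2}$ bits to find a bad input, and the best responder leaks $k^{-2/p}$ bits per query.

**The attack.** We keep the signal-plus-noise queries of [ACS25]. As in [CS26], we measure progress against a hidden comparator, which here is a vector in the kernel of $A$. We approach it by online gradient descent with gradients estimated from single responses [Zin03, FKM05].

With dense noise scaled to fit in $B_p^n$, this method gives a bound of about $k^q$ queries. The optimal bound calls for noise on about $k$ coordinates. A responder may be able to decode part of such noise and use it to bias the gradient estimates. We therefore superimpose noise at all sparsity levels and compare the estimates across levels, as in Lepski's method [Lep90].

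**The responder.** The responder subtracts a sparse approximation of the query, so that only a small remainder probes the hidden matrix. It also detects directions in sketch space that the adversary has learned to inflate, and places them in *quarantine*. A convexity argument shows that every quarantined direction requires the adversary to have learned many bits. Charging rare updates to a potential follows [HR10], and related corrections appear in [GLL+26].

**Universality and limitations.** The attack works even if the responder knows the attacker's state and all past queries. The optimal responder is stateful and takes exponential time. The simpler $\tilde\Omega(k^{q/2+1})$ responder is stateless and efficient. Both assume a known bound on $\|v\|_p$. As in [ACS25, CS26], size means the number of real linear measurements. For $p<4/3$ our exponents differ by $4/p-3<1$.

**Roadmap.** Sections 3 and 4 describe and analyze the attack. Sections 5 and 6 do the same for the responders. Theorem 1.1 follows from Theorems 3.2 and 5.2.

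## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$th column of $A$ is $A_j$, and $A_M$ is the submatrix with columns in $M$. A *$\pi$-sample* contains each index of $[n]$ independently with probability $\pi$. Constants may depend on $p$ and on the accuracy.

Let $v_{\le j}$ keep the $j$ entries of $v$ of largest magnitude, and let $v_{>j}=v-v_{\le j}$. For $v\in B_p^n$, Hölder's inequality and the bound $\|v_{>j}\|_\infty\le j^{-1/p}$ give
$$\|v_{\le j}\|_1\le j^{1/q},\qquad \|v_{>j}\|\le j^{1/q-1/2}.\tag{1}$$

We use the following facts about the standard Gaussian measure $\mathcal N$ [BLM13, Ver18].

- **(G1)** If a set has measure at least $1/2$, the distance to it exceeds $t$ with probability at most $e^{-t^2/2}$.
- **(G2)** With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $k\times d$ matrix, $d\le k$, lie in $\sqrt k\pm(\sqrt d+t)$.
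- **(G3)** If $\mu$ has density $f$ with respect to $\mathcal N$, then $\mathrm{KL}(\mu\|\mathcal N)\le\frac12\mathbb E_\mu\|\nabla\ln f\|^2$. This is the log-Sobolev inequality.
- **(G4)** For $X\ge0$, we have $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\mathcal N)+\ln\mathbb E_{\mathcal N}e^X$.

## 3 Attack description

**Definition 3.1 (Gap problem).** Fix $0<\delta<1/4$. The correct response is $-1$ if $\|v\|\le\delta$ and $+1$ if $\|v\|\ge1-3\delta$. Otherwise both responses are correct.

A norm estimate with error $\alpha<1/2-2\delta$ solves this problem by thresholding at $1/2-\delta$.

**Theorem 3.2 (Attack efficacy).** Let $A\in\mathbb R^{k\times n}$ with $n\ge(200k/\delta^2)^{q/2}$, and fix any responder. Algorithm 1 makes $r=O(k^{q/2+2/p}\log^{15}(2k))$ queries. With probability at least $0.9$, all of them lie in $B_p^n$ and at least $r/10$ responses are incorrect.

The errors that we count occur on queries with $\|v\|\le\delta$ or $v_h\ge1-3\delta$, for one index $h$. The theorem therefore also applies to point queries. An attacker that must always respect the promise simply stops if it draws a query outside $B_p^n$.

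### 3.1 Density and parameter setting

Discard columns so that $n=\lceil(200k/\delta^2)^{q/2}\rceil$. Put $B=\sqrt{200k/n}$ and $\Lambda=\lceil C_1\ln n\rceil$. For *levels* $\ell=0,\dots,L$ define
$$\pi_\ell=\min\{1,\,2^\ell\cdot400k/n\},\qquad \epsilon_\ell=\Lambda^{-3}(n\pi_\ell)^{-1/p},\qquad V_\ell=\frac{4\Lambda^8}{\pi_\ell\epsilon_\ell^2},$$
where $L$ is the first level with $\pi_L=1$. Set
$$r=\lceil C_2\Lambda B^2nV_0\rceil=O(nk^{2/p}\Lambda^{15}),\qquad \eta=\frac{B}{\sqrt{rnV_0}},\qquad \mu=\frac{10^{-3}}{B^2}.$$
We first choose $C_2$ sufficiently large, and then $C_1$.

**Signal.** A weight $w\sim W$ equals $0$ or $1$ with probability $1/4$ each. Otherwise it is uniform on $(0,1)$.

**Noise.** All of the following choices are independent. The set $M_\ell$ is a union of $\Lambda$ independent $\pi_\ell$-samples, and $N_{j\ell}$ is standard normal. The *probe* $\zeta_{j\ell}$ is uniform on $[-1,1]$ with probability $\pi_\ell$, and is zero otherwise. The noise vector is
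$$\xi_j=\sum_{\ell=0}^L\epsilon_\ell\big(\mathbf 1\{j\in M_\ell\}N_{j\ell}+\zeta_{j\ell}\big).$$

**Differentiation kernel.** Let $\omega$ be uniform on $[-1,1]$. Let $H_\ell$ be the polynomial of degree at most $\Lambda$ satisfying
$$\mathbb E[H_\ell(\omega)f(\omega)]=\mathbb E f'(\zeta_{j\ell})\quad\text{for all polynomials } f \text{ of degree at most }\Lambda.\tag{2}$$
In terms of Legendre polynomials, $H_\ell=\sum_{d\le\Lambda}(2d+1)\,\mathbb E[P_d'(\zeta_{j\ell})]\,P_d$. On $[-1,1]$ we have $|P_d|\le1$ and $|P_d'|\le d(d+1)/2$, so $|H_\ell|\le\Lambda^4$.

> **Algorithm 1: Attack with multilevel sparse noise**
>
> Choose $h\in[n]$ uniformly. Set $u=0$, $J=[n]\setminus\{h\}$, $S_{j\ell}=0$ and $R_{j\ell}=2\Lambda V_\ell/\mu$. Repeat $r$ times:
>
> 1. Put $x=(1-2\delta)e_h+u$. Sample $w$ and $\xi$, query $v=wx+\xi$, and receive $b\in\{-1,1\}$.
> 2. For all $j,\ell$, set $g_{j\ell}=2b\,\mathbf 1\{0<w<1,\ \zeta_{j\ell}\ne0\}\,H_\ell(\zeta_{j\ell})/(\pi_\ell\epsilon_\ell)$.
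> 3. Add $u_jg_{j\ell}$ to $S_{j\ell}$. Add $\frac\mu2u_j^2(1+g_{j\ell}^2/V_\ell)$ to $R_{j\ell}$.
> 4. Remove from $J$ every $j$ with $|S_{j0}-S_{j\ell}|>R_{j0}+R_{j\ell}$ for some $\ell$.
> 5. Let $g=(g_{j0})_{j\in[n]}$. Replace $u$ by the Euclidean projection of $u-\eta g$ onto $\{z:\|z\|\le B,\ \mathrm{supp}(z)\subseteq J\}$.

## 4 Analysis of the attack

A superscript $(t)$ indicates step $t$, and $\mathbb E_t$ conditions on the history before that step. By construction, $\mathbb E_t g_{j\ell}^2\le V_\ell$.

### 4.1 Covered columns and the comparator

A set $M$ *covers* $j$ if $A_j=A_Ma$ for some $a$ with $\|a\|\le1$. In that case, Gaussian noise on $M$ masks a probe at $j$. Let $\ell(j)$ be the least $\ell$ such that a $\pi_\ell$-sample covers $j$ with probability at least $1/2$. The attacker does not know these levels.

**Lemma 4.1 (Most columns have low level).** We have $\sum_jV_{\ell(j)}=O(nV_0)$, with a constant depending only on $p$. For at least $0.98n$ indices $h$, there is a vector $u^*$ such that
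$$A\big((1-2\delta)e_h+u^*\big)=0,\qquad\|u^*\|\le B,\qquad \mathrm{supp}(u^*)\subseteq\{j\ne h:\ell(j)=0\}.$$

The proof is in Appendix A. From now on we fix such $h$ and $u^*$.

### 4.2 The gain lemma

Given the history, let $\psi_t:\mathbb R^k\to[-1,1]$ be the mean response as a function of the sketch. Define
$$\Psi_t(z)=\mathbb E_\xi\,\psi_t(A(z+\xi)),\qquad \gamma^{(t)}=\int_0^1\nabla\Psi_t(wx^{(t)})\,dw .$$
The function $\Psi_t$ is smooth because level $L$ adds Gaussian noise to every coordinate. Let $\mathrm{err}_t$ be the conditional probability that $(w,b)$ equals $(0,1)$ or $(1,-1)$.

**Lemma 4.2 (Gain).** $\langle\gamma^{(t)},u^{(t)}-u^*\rangle=2-8\,\mathrm{err}_t$.

*Proof.* The function $\Psi_t$ is invariant under translation by $\ker A$, so $\gamma^{(t)}$ is orthogonal to $(1-2\delta)e_h+u^*$. The left side therefore equals $\langle\gamma^{(t)},x^{(t)}\rangle=\Psi_t(x^{(t)})-\Psi_t(0)$. Also $8\,\mathrm{err}_t=(1+\Psi_t(0))+(1-\Psi_t(x^{(t)}))$. ∎

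**Lemma 4.3 (Probes).** If $\ell\ge\ell(j)$, then $|\mathbb E_tg^{(t)}_{j\ell}-\gamma^{(t)}_j|\le1/(rn)$.

The proof is in Appendix B.

### 4.3 Proof of the Attack Efficacy Theorem

**The queries are valid.** We always have $\|u\|_p\le n^{1/p-1/2}B\le\delta$. By Gaussian and Chernoff tail bounds, with probability at least $0.99$ the following hold in every step: all $|N_{j\ell}|\le\sqrt\Lambda$, and both $M_\ell$ and the support of the level-$\ell$ probes have size at most $2\Lambda n\pi_\ell$. Since $L+1\le\Lambda$, this gives $\|\xi\|_p\le4\Lambda^{-1/2}\le\delta$.

Thus $v\in B_p^n$. Moreover, $w=0$ implies $\|v\|\le\delta$, and $w=1$ implies $v_h\ge1-3\delta$. The events counted by $\mathrm{err}_t$ are then errors for the gap problem.

**The comparator stays feasible.** Let $\Gamma_j$ be the running sum of $u_j^{(t)}\gamma_j^{(t)}$. Fix $j$ and $\ell\ge\ell(j)$, and put $X_t=u_j^{(t)}g_{j\ell}^{(t)}$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ shows, as in [BT08], that
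$$\exp\sum_{i\le t}\Big(\lambda(X_i-\mathbb E_iX_i)-\tfrac{\lambda^2}2\big(X_i^2+(u_j^{(i)})^2V_\ell\big)\Big)$$
is a supermartingale for every $\lambda$. Apply the maximal inequality with $\lambda=\pm\mu/V_\ell$ and threshold $e^\Lambda$. By Lemma 4.3, the accumulated bias is at most $1\le\Lambda V_\ell/\mu$. Hence, with probability at least $1-2n\Lambda e^{-\Lambda}\ge0.99$,
$$|S_{j\ell}-\Gamma_j|\le R_{j\ell}\quad\text{at all times, for all } j \text{ and all }\ell\ge\ell(j).\tag{3}$$
On this event, no index with $\ell(j)=0$ is ever removed. So $u^*$ belongs to every set onto which we project.

**The total gain is small.** With $S,R,\Gamma$ denoting final values, Lemma 4.2 gives
$$\sum_t(2-8\,\mathrm{err}_t)=\sum_t\langle g^{(t)},u^{(t)}-u^*\rangle+\sum_t\langle g^{(t)}-\gamma^{(t)},u^*\rangle+\sum_j(\Gamma_j-S_{j0}).\tag{4}$$

On event (3), projection does not increase the distance to $u^*$. Telescoping $\|u^{(t)}-u^*\|^2$ bounds the first sum by $B^2/(2\eta)+\frac\eta2\sum_t\|g^{(t)}\|^2$. This bound has expectation at most $B\sqrt{rnV_0}$.

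Each term of the second sum has conditional mean at most $1/r$ in absolute value, by Lemma 4.3, and conditional second moment of $\langle g^{(t)},u^*\rangle$ at most $B^2nV_0$. The sum therefore has expected absolute value at most $B\sqrt{rnV_0}+1$.

For the third sum, consider the last step that begins with $j\in J$. Before that step, (3) and the removal test give $|\Gamma_j-S_{j0}|\le R_{j0}+2R_{j\ell(j)}$. That step adds at most $|u_jg_{j0}|+|u_j\gamma_j|$, and later steps add nothing. Lemma 4.3 gives $|\gamma_j|\le2\sqrt{V_{\ell(j)}}$, so
$$|u_jg_{j0}|\le\frac{\mu u_j^2g_{j0}^2}{2V_0}+\frac{V_0}{2\mu}\le R_{j0},\qquad |u_j\gamma_j|\le\frac{\mu u_j^2}2+\frac{2V_{\ell(j)}}\mu\le R_{j\ell(j)}.$$
The third sum is thus at most $\sum_j(2R_{j0}+3R_{j\ell(j)})$. By Lemma 4.1, this has expectation at most
$$5\mu B^2r+\frac{10\Lambda}\mu\sum_jV_{\ell(j)}=\frac r{200}+O(\Lambda B^2nV_0).$$

For large $C_2$, we have bounded (4), on event (3), by a nonnegative random variable of mean at most $r/100$. With probability at least $0.99$ this variable is at most $r$, and then $\sum_t\mathrm{err}_t\ge r/8$. By Azuma's inequality, with probability at least $0.99$ the number of errors is at least $\sum_t\mathrm{err}_t-r/40$. Including the choice of $h$, the failure probabilities sum to at most $0.06$. ∎

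## 5 Responder description

Let $A=G/\sqrt k$, where $G$ has independent standard normal entries. Assume that $\ln^3n\le k\le n$ and that $k$ exceeds a sufficiently large constant. For a sufficiently small constant $c>0$, put
$$s=\Big\lfloor\frac{ck}{\ln^2n}\Big\rfloor,\qquad\nu=\frac\alpha{\ln k}.$$
In particular, $k\nu\ge s$. In both theorems, $c'>0$ is a sufficiently small constant.

**Theorem 5.1 (Noisy standard estimator).** The responder that returns $\|Av\|+\mathcal N(0,\nu^2)$ survives $c's^{q/2+1}$ queries.

**Theorem 5.2 (Responder efficacy).** Suppose that each adaptive query $v\in B_p^n$ comes with a function $\varphi:\mathbb R^n\to\mathbb R$ that is $1$-Lipschitz in $\ell_2$ and is given to the responder. With probability at least $0.9$, Algorithm 2 estimates $\varphi(v)$ to within $\alpha$ on all of the first $c's^{\,q/2+\min\{2/p,\;3-2/p\}}$ queries.

### 5.1 Candidates and parameter setting

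Put
$$n_0=\lceil\max\{s,s^{q/2-1}\}\rceil,\qquad\sigma=n_0^{1/q}/\sqrt s,\qquad\kappa=100\,q\,s\ln n.$$
Then $\sigma\to0$ as $k\to\infty$, and $s/\sigma^2=\Theta(s^{\min\{2/p,\,3-2/p\}})$.

An *atom* is $0$ or a vector $\pm\sigma\sqrt s\,e_j$. Let $\mathcal X$ be the family of averages of $s$ atoms, indexed by $s$-tuples of atoms. Two members are *neighbors* if their tuples differ in at most one position. Let $\mathcal Z=\mathcal X-\mathcal X$. Both families have at most $n^{4s}$ members.

Given candidates with scores $\theta_i$, the routine **Select** returns $i$ with probability $e^{\kappa\theta_i}/(1+\sum_je^{\kappa\theta_j})$, and otherwise returns $\bot$. This is the exponential mechanism [MT07] with an extra option $\bot$ of score $0$.

The responder keeps a quarantine subspace $U\subseteq\mathbb R^k$ and a subspace $D\subseteq\mathbb R^n$, both initially zero. Roughly, $D$ holds the sparse directions that cannot be measured once $U$ is ignored. Let $\Pi$ and $Q$ be the orthogonal projections onto $U^\perp$ and $D^\perp$. For the current sketch $y=Av$ and the current $\Pi$, write
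$$\rho(x)=\max\{\|\Pi(y-Ax)\|,\sigma\},\qquad\rho_*=\min_{x\in\mathcal X}\rho(x).$$

> **Algorithm 2: Quarantine responder, on input $(y,\varphi)$**
>
> 1. Run Select on $x\in\mathcal X$ with scores $\ln\dfrac{\rho_*^2}{10\sigma\rho(x)}$. If it returns $x$, add $y-Ax$ to $U$ and repeat this step.
> 2. Run Select on $z\in\mathcal Z\setminus D$ with scores
> $$\max\Big\{1-10\,\frac{\|\Pi Az\|+\sigma}{\|Qz\|},\ \ \frac{\|AQz\|}{\|Qz\|}-4\Big\}.$$
> If it returns $z$, add $z$ to $D$ and repeat this step.
> 3. Return $F+\mathcal N(0,\nu^2)$, where $F=\min_{x\in\mathcal X}\{\Phi(x)+480\rho(x)\}$ and
> $$\Phi(x)=\min_{x'\in\mathcal X}\Big\{\varphi(x')+10\|Q(x-x')\|+2\big\|y-A\big(x'+Q(x-x')\big)\big\|\Big\}.$$

## 6 Analysis of the responders

By fixing its coins, we may assume that the adversary is deterministic.

### 6.1 The information lemma

An *experiment* on $G$ runs for a bounded number of steps. It keeps a transcript and a *known subspace* $K\subseteq\mathbb R^n$, initially zero. Each step is determined by the transcript and is of one of two kinds.

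- A *reveal* chooses a vector $z$, records $Gz$, and adds $z$ to $K$.
- An *observation* records either the output of Select or a value $F(G)+\mathcal N(0,\nu^2)$. The scores and $F$ must be Lipschitz functions of $G$.

Let $P$ project onto $K^\perp$. Let $\nabla$ denote the gradient in $G$ along the affine space on which $G|_K$ is fixed. It exists almost surely for the functions we use. For a fixed projection $\Pi$ and a fixed vector $z$,
$$\big\|\nabla\,\|\Pi Az\|\,\big\|_F\le\|Pz\|/\sqrt k.\tag{5}$$

The *cost* of an observation is the expected squared norm of the gradient of its log-likelihood, given $G$ and the past. A noisy value costs $\|\nabla F\|_F^2/\nu^2$. For Select, the gradient is $\kappa\nabla\theta_i$ minus its mean over the output, and $\nabla\theta_\bot=0$. Its cost is therefore at most
$$\kappa^2\cdot\max_i\|\nabla\theta_i\|_F^2\cdot\Pr[\text{output}\ne\bot\mid G,\text{past}].\tag{6}$$

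**Lemma 6.1 (Information).** Suppose an experiment makes at most $k/100$ reveals and has expected total cost $\mathcal J<\infty$. Suppose its final transcript determines a list of at most $e^{k/4}$ vectors. Then there is a random matrix $\Delta$ such that
$$\mathbb E\|\Delta\|_F^2\le\frac{2\mathcal J+6}k,\qquad\|(A-\Delta)z\|\le3\|z\|\quad\text{for every listed }z.$$

The proof is in Appendix C. Controlling adaptivity through information follows [RZ16, FS18], and bounding information by Fisher information through (G3) is a known device [ALPC19]. The lemma also allows exact reveals, which add nothing to the cost.

### 6.2 Regular matrices and sparse approximation

Call $A$ *regular* if it has the following two properties.

- **(R1)** For every $2s$-sparse $z$, we have $\big|\|Az\|-\|z\|\big|\le\frac\alpha{20}\|z\|$.
- **(R2)** On the span of any $d\le k/100$ linearly independent members of $\mathcal Z$, the map $A$ is within squared Frobenius distance $d/(100\ln n)$ of a map with all singular values in $[1/2,2]$.

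Put $n_*=\lfloor(10^{-4}\alpha\sqrt s)^q\rfloor$. For large $k$ we have $n_*\ge n_0$ and $n_*/s\le n_0$.

**Lemma 6.2 (Approximation).** The matrix $A$ is regular with probability at least $1-n^{-20q}$. Each $v\in B_p^n$ has an approximation $x_v\in\mathcal X$, depending only on $v$, with $\|v-x_v\|\le2\sigma$. For regular $A$:

1. $\|A(v_{\le n_0}-x_v)\|\le6\sigma$.
2. If $\|(A-\Delta)v_{>n_*}\|\le3\|v_{>n_*}\|$ and $\|\Delta\|_F^2\le n_*/s$, then $\|A(v-x_v)\|\le\alpha/2000$.

The proof is in Appendix D. Whenever we apply Lemma 6.1, the list consists of $v_{>n_0}$ and $v_{>n_*}$ for all queries $v$ issued.

*Proof of Theorem 5.1.* The interaction is an experiment without reveals. By (5), $\mathcal J\le r/(k\nu^2)$. For $r\le c's^{q/2+1}$, Lemma 6.1 gives
$$\mathbb E\|\Delta\|_F^2\le2r/s^2+6/k\le n_*/(100s).$$
So with probability at least $0.98$, the matrix is regular and Lemma 6.2(2) applies to every query. Then
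$$\big|\|Av\|-\|v\|\big|\le\frac\alpha{2000}+\frac\alpha{20}\|x_v\|+2\sigma\le\frac\alpha2.$$
Since $r$ is polynomial in $k$, all added noise terms have magnitude at most $\alpha/2$ with probability $1-o(1)$. ∎

If $n\le n_*$, then $v_{>n_*}=0$. The same estimate with $\Delta=0$ then shows that a regular matrix is accurate on all of $B_p^n$.

### 6.3 Stability and the number of updates

We embed Algorithm 2 in an experiment that records every output of Select and every response. When Step 1 returns $x$, we reveal $v-x$. When Step 2 returns $z$, we reveal $z$. Thus $D\subseteq K$, and the transcript determines $U$, $D$ and the current query.

The experiment also keeps a subspace $U'\supseteq U$, which receives every vector added to $U$. Let $\Pi'$ project onto its orthogonal complement. Before each call in Step 1, we run two *audits*. They exist only in the analysis and do not affect the responses.

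- **Audit A.** Run Select once on a single candidate with score $\|\Pi'A(v-x_v)\|/\sigma-11$. If the candidate is returned, reveal $v-x_v$ and add $A(v-x_v)$ to $U'$.
- **Audit B.** Run Select on $z\in\mathcal Z\setminus K$ with scores $1-10(\|\Pi'Az\|+\sigma)/\|Pz\|$. If it returns $z$, reveal $z$ and repeat.

Any output of Select other than $\bot$ is an *update*. The experiment stops after $r$ responses or $\lfloor k/100\rfloor$ updates, whichever comes first.

A call *misfires* in either of two cases:

- Its output has score more than $1/10$ below the best option, counting $\bot$ as an option.
- It is a call in Step 1 and returns an $x$ that has a neighbor $x'$ with $\rho(x')<(1-\frac1{4s})\rho(x)$.

A run is *clean* as long as $A$ is regular and no call has misfired. The next two lemmas are proved in Appendices E and F.

**Lemma 6.3 (Stability).** Each call misfires with probability at most $n^{-20q}$, and every observation costs at most $n^3$. While the run is clean, all scores have gradients of norm $O(1/\sqrt k)$, and in Step 3
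$$\|\nabla F\|_F=O(\sigma/\sqrt k),\qquad|F-\varphi(v)|\le482\big(\|A(v-x_v)\|+\sigma\big).$$
The implied constants are absolute.

**Lemma 6.4 (Few updates).** If the entire run is clean, its number of updates satisfies
$$N\le14\ln n\cdot\frac s{n_0}\,\|\Delta\|_F^2 .$$

### 6.4 Proof of the Responder Efficacy Theorem

After adjusting $c'$, it suffices to treat $r\le c's^{q/2+1}/\sigma^2$. The experiment makes at most $5(r+k)\le n^{2q}$ observations. It is therefore clean throughout with probability at least $1-n^{-17q}$, and observations made in unclean states contribute at most $1$ to $\mathcal J$. By (6) and Lemma 6.3, for an absolute constant $C$,
$$\mathcal J\le C\frac{\kappa^2}k\,\mathbb EN+C\frac{r\sigma^2}{k\nu^2}+1.$$
Since $s\le n_0$, Lemmas 6.1 and 6.4 give
$$\mathbb EN\le14\ln n\cdot\frac{2\mathcal J+6}k+kn^{-17q}.$$

Substitute the second inequality into the first. Since $\kappa^2\ln n/k^2\le(100qc)^2$, the coefficient of $\mathcal J$ on the right is at most $1/2$ for small $c$. As $\mathcal J$ is finite, we obtain $\mathcal J=O(1+r\sigma^2/(k\nu^2))$. Hence, for small $c'$,
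$$\mathbb E\|\Delta\|_F^2=O\Big(\frac1k+\frac{r\sigma^2}{s^2}\Big)\le\frac{n_*}{100s}.$$

With probability at least $0.98$, the run is clean and $\|\Delta\|_F^2\le n_*/s\le n_0$. Lemma 6.4 then gives $N\le14s\ln n<\lfloor k/100\rfloor$, so the experiment includes all $r$ responses. Lemmas 6.2 and 6.3 give $|F-\varphi(v)|\le482(\alpha/2000+\sigma)\le\alpha/2$ on every query. All added noise terms have magnitude at most $\alpha/2$ with probability $1-o(1)$. ∎

## 7 Conclusion

The quadratic limit on reusing a linear sketch is the endpoint of a family of polynomial limits governed by the compressibility of the inputs. Every fixed $p<2$ gives a polynomial improvement, and for $p\ge4/3$ we have determined the best possible one.

**Theory questions.** The exact exponent for $p<4/3$ remains open. In that range the information budget $k^{q/2}$ exceeds $k^2$, and our responder must use a coarser threshold $\sigma$ to keep the quarantine from filling the sketch space. We also do not know whether an efficient or stateless responder can attain the optimal lifetime. A third question is what can be achieved with error $\alpha\|v\|_p$ when no bound on $\|v\|_p$ is given.

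## Appendix A. Proof of Lemma 4.1

We use a leverage-score count similar to that of [CLM+15]. For $S\subseteq[n]$, let $T$ be the orthogonal projection of $\mathbb R^S$ onto the row space of $A_S$. Put $\lambda_j=T_{jj}$, so that $\sum_j\lambda_j\le k$.

The vector $z=e_j-Te_j$ lies in $\ker A_S$ and satisfies $z_j=\|z\|^2=1-\lambda_j$. If $\lambda_j\le1/2$, dividing by $z_j$ gives a kernel vector $e_j+a$ with
$$\mathrm{supp}(a)\subseteq S\setminus\{j\},\qquad\|a\|^2=\frac{\lambda_j}{1-\lambda_j}\le2\lambda_j.\tag{7}$$
So at most $2k$ indices $j\in S$ are not covered by $S\setminus\{j\}$.

Now let $S$ be a $\pi_\ell$-sample. The event $j\in S$ is independent of $S\setminus\{j\}$. Taking expectations gives
$$\pi_\ell\sum_j\Pr[S\setminus\{j\}\text{ does not cover }j]\le2k.$$
Hence, for $\ell<L$, at most $4k/\pi_\ell=2^{-\ell}n/100$ indices have $\ell(j)>\ell$. All indices have $\ell(j)\le L$. Since $V_\ell\le2^{\ell(2/p-1)}V_0$ and $2/p-1<1$, summing a geometric series proves the first claim.

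Finally, take $S=\{j:\ell(j)=0\}$, which has size at least $0.99n$. At most $n/100$ of its indices have $\lambda_j>100k/n$. For any other $h\in S$, apply (7) with $j=h$ and set $u^*=(1-2\delta)a$. ∎

## Appendix B. Proof of the Probe Lemma

Fix the history and $w\in(0,1)$. Let $f(z)$ be the mean response when $\zeta_{j\ell}$ is set to $z$ and the rest of the noise is random. Then
$$\partial_j\Psi_t(wx)=\frac{\mathbb Ef'(\zeta_{j\ell})}{\epsilon_\ell},\qquad\mathbb E_t[g_{j\ell}\mid w]=\frac{2\,\mathbb E[H_\ell(\omega)f(\omega)]}{\epsilon_\ell}.\tag{8}$$
Write $f=f_1+f_2$, where $f_1$ is the contribution of the event that $M_\ell$ covers $j$. Covering is preserved when a set grows, so this event fails with probability at most $2^{-\Lambda}$.

We use the following bound. If $|\chi|\le1$ and $N$ is a standard Gaussian vector, then the $d$th derivative of $z\mapsto\mathbb E\chi(N+za)$ has magnitude at most $\|a\|^d\sqrt{d!}$. Indeed, differentiating the Gaussian density produces $\|a\|^d$ times the $d$th Hermite polynomial of a standard normal variable, whose second moment is $d!$.

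If $M_\ell$ covers $j$ with coefficient vector $a$, changing the probe by $z$ has the same effect on the sketch as shifting $(N_{i\ell})_{i\in M_\ell}$ by $za$. Thus $|f_1^{(d)}|\le\sqrt{d!}$ for all $d$. The degree-$\Lambda$ Taylor polynomial $T$ of $f_1$ at zero therefore satisfies, on $[-1,1]$,
$$|f_1-T|\le\frac1{\sqrt{(\Lambda+1)!}}\le2^{-\Lambda},\qquad|f_1'-T'|\le\sqrt{\frac{\Lambda+1}{\Lambda!}}\le2^{-\Lambda}.$$

We also have $|f_2|\le2^{-\Lambda}$. Shifting the Gaussian $N_{jL}$, which is always present, gives $|f_2'|\le2^{-\Lambda}\epsilon_\ell/\epsilon_L\le n2^{-\Lambda}$.

Identity (2) is exact for $T$. Hence, for large $C_1$,
$$\frac{\big|\mathbb E[H_\ell(\omega)f(\omega)]-\mathbb Ef'(\zeta_{j\ell})\big|}{\epsilon_\ell}\le\Lambda^3n\,(2\Lambda^4+n+1)\,2^{-\Lambda}\le\frac1{rn}.$$
Integrating (8) over $w\in(0,1)$, where $W$ has density $1/2$, proves the lemma. ∎

## Appendix C. Proof of the Information Lemma

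Discard reveals of vectors already in $K$, and replace each other revealed vector by its normalized component orthogonal to $K$. Add reveals at the end so that there are exactly $m=\lfloor k/100\rfloor$, in orthonormal directions $z_1,\dots,z_m$.

By induction and Bayes' rule, the conditional law of $G|_{K^\perp}$ given the transcript has a density with respect to $\mathcal N$ that is proportional to the product of the likelihoods observed so far. Let $\Sigma$ be the sum of their log-likelihood gradients, each taken at the time of its observation. The gradient of the current log-density is then $\Sigma P$.

Each new gradient has mean zero given $G$ and the past. An observation therefore increases $\mathbb E\|\Sigma P\|_F^2$ by its expected cost. Revealing $z_i$ decreases it by $\mathbb E\|\Sigma_iz_i\|^2$, where $\Sigma_i$ is the value of $\Sigma$ at that time. At the end,
$$\mathcal J=\sum_{i=1}^m\mathbb E\|\Sigma_iz_i\|^2+\mathbb E\|\Sigma P\|_F^2.$$

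Condition on the transcript just before reveal $i$. The log-density of $Gz_i$ with respect to $\mathcal N$ has gradient equal to the conditional mean of $\Sigma_iz_i$ given $Gz_i$. By (G3) and Jensen's inequality, the expected divergence of this law from $\mathcal N$ is at most $\frac12\mathbb E\|\Sigma_iz_i\|^2$.

Let $Y=[Gz_1,\dots,Gz_m]$. The transcript before reveal $i$ determines the earlier columns of $Y$. The chain rule and convexity of divergence, together with (G3) for the final conditional law, give
$$\mathrm{KL}(\mathrm{law}(Y)\,\|\,\mathcal N)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(G|_{K^\perp}\mid\text{transcript})\,\|\,\mathcal N\big)\le\mathcal J/2.\tag{9}$$

Let $\mathcal G_1$ be the set of $k\times m$ matrices with operator norm at most $2\sqrt k$. Given the transcript, let $\mathcal G_2$ be the set of maps $T:K^\perp\to\mathbb R^k$ with $\|TPz\|\le2\sqrt k\,\|Pz\|$ for every listed $z$. By (G2) and a union bound, both sets have Gaussian measure at least $1/2$.

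By (G1), the distance to either set satisfies $\mathbb E_{\mathcal N}\,e^{\mathrm{dist}^2/4}\le2$. So (G4) and (9) imply
$$\mathbb E\,\mathrm{dist}(Y,\mathcal G_1)^2+\mathbb E\,\mathrm{dist}(G|_{K^\perp},\mathcal G_2)^2\le2\mathcal J+8\ln2.$$
Let $G^\circ$ act on $K$ and on $K^\perp$ as the respective nearest points, and set $\Delta=(G-G^\circ)/\sqrt k$. This proves the first claim. For listed $z$, we have $\|(A-\Delta)z\|\le2\|z-Pz\|+2\|Pz\|\le3\|z\|$. ∎

## Appendix D. Proof of the Approximation Lemma

**Regularity.** Property (R1) is the restricted isometry property. It holds with probability $1-2e^{-\Omega(k)}$ whenever $k$ is at least a sufficiently large constant times $s\ln n$ [BDDW08].

For (R2), fix $d$ independent members of $\mathcal Z$. By (G2), the restriction of $A$ to their span has singular values in $[1/2,2]$ with probability at least $1/2$. By (G1), the required distance bound fails with probability at most $e^{-dk/(200\ln n)}$, which is at most $n^{-5ds}$ when $c\le10^{-3}$. There are at most $n^{4ds}$ choices. Summing over $d$ gives failure probability at most $2n^{-s}$. For large $k$, the two failure probabilities total at most $n^{-20q}$.

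**Approximation.** We use Maurey's sampling argument. By (1), $v_{\le n_0}$ is the mean of a random atom. The average of $s$ independent copies has mean squared error at most $\sigma^2$. So some $x_v\in\mathcal X$ satisfies $\|v_{\le n_0}-x_v\|\le\sigma$. Also by (1),
$$\|v_{>n_0}\|\le\sigma\sqrt{s/n_0}\le\sigma.\tag{10}$$
Thus $\|v-x_v\|\le2\sigma$.

Split any vector $z$ into blocks of $s$ entries in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|z\|_1/\sqrt s$. So (R1) implies
$$\|Az\|\le2\|z\|+2\|z\|_1/\sqrt s.$$
Applying this to $v_{\le n_0}-x_v$ proves item 1. Applying it to $v_{\le n_*}-x_v$ gives the bound $6\sigma+2\cdot10^{-4}\alpha$. Under the assumptions of item 2,
$$\|Av_{>n_*}\|\le3\sigma+\sqrt{n_*/s}\;n_*^{1/q-1/2}\le3\sigma+10^{-4}\alpha.$$
The last two bounds sum to at most $\alpha/2000$ for large $k$. ∎

## Appendix E. Proof of the Stability Lemma

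**Misfires.** The first kind of misfire has probability at most $(n^{4s}+1)e^{-\kappa/10}$. For the second kind, the probability of returning $x$ is at most $e^{-\kappa/(4s)}$ times that of returning its better neighbor. Each member has at most $3sn$ neighbors, so the total probability is at most $3sn\,e^{-\kappa/(4s)}$. The sum of the two bounds is at most $n^{-20q}$.

**Bounds that always hold.** By (5) and $D\subseteq K$, the scores in Step 2 and in both audits have gradients of norm at most $10/\sqrt k$.

Every $x\in\mathcal X$ satisfies $\|v-x\|\le2\sigma\sqrt s$ and $\rho(x)\ge\sigma$. So the scores in Step 1 have gradients of norm at most $6$.

In Step 3, the vector $x'+Q(x-x')$ differs from $x$ by an element of $D\subseteq K$. By (5), the function $\Phi(x)+480\rho(x)$ is therefore Lipschitz on the current affine space with constant
$$482\,\|P(v-x)\|/\sqrt k.\tag{11}$$
These estimates show that every observation costs at most $n^3$.

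**Step 1 in a clean run.** After Audit A, we have $\|\Pi'A(v-x_v)\|\le12\sigma$. After Audit B, we have $\|Pz\|\le12(\|\Pi'Az\|+\sigma)$ for all $z\in\mathcal Z$. Take $z=x_v-x$ and use $U\subseteq U'$ to obtain
$$\|P(v-x)\|\le2\sigma+12(\rho(x)+13\sigma)\le170\rho(x)\qquad(x\in\mathcal X).\tag{12}$$
By (5), each $\ln\rho(x)$ has gradient of norm at most $170/\sqrt k$, and so does their minimum. This proves the claim about scores. Step 2 leaves $\Pi$ unchanged and only enlarges $K$, so (12) still holds in Step 3.

**Step 3 in a clean run.** The last calls in Steps 1 and 2 returned $\bot$. Hence $\rho_*\le12\sigma$, and for all $z\in\mathcal Z$,
$$\|Qz\|\le12(\|\Pi Az\|+\sigma),\qquad\|AQz\|\le5\|Qz\|.\tag{13}$$
Let $\hat x$ attain $F$, let $x^*$ attain $\rho_*$, and put $z=\hat x-x^*$. The definition of $\Phi$ and (13) give
$$480(\rho(\hat x)-\rho_*)\le\Phi(x^*)-\Phi(\hat x)\le10\|Qz\|+2\|AQz\|\le240(\rho(\hat x)+2\rho_*).$$
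So every minimizer satisfies $\rho(\hat x)\le4\rho_*\le48\sigma$. Near the current $G$, the finite minimum $F$ is attained by one of these minimizers. Then (11) and (12) give $\|\nabla F\|_F=O(\sigma/\sqrt k)$.

For accuracy, put $a=\|A(v-x_v)\|$. Taking $x=x'=x_v$ gives $F\le\varphi(x_v)+482a+480\sigma$. In the other direction, the second inequality in (13) implies
$$F\ge\min_{x'\in\mathcal X}\{\varphi(x')+2\|y-Ax'\|\}.$$
By (R1), $2\|y-Ax'\|\ge\|x'-x_v\|-2a$. Since $\varphi$ is $1$-Lipschitz, $F\ge\varphi(x_v)-2a$. Finally, $|\varphi(x_v)-\varphi(v)|\le2\sigma$. ∎

## Appendix F. Proof of the Few Updates Lemma

**Updates in Step 1 and Audit A.** We show that each such update adds to $U$ or $U'$, respectively, a unit vector $f$ that is orthogonal to the previous subspace and satisfies
$$\langle f,Av_{>n_0}\rangle\ge4\sigma.\tag{14}$$

In Audit A, let $f$ be the direction of $\Pi'A(v-x_v)$. This vector has norm at least $10\sigma$, so (14) follows from Lemma 6.2(1).

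Now suppose Step 1 returns $x$, the average of atoms $a_1,\dots,a_s$. Its score is at least $-1/10$ and at most $\ln(\rho(x)/(10\sigma))$. So the residual $R=\Pi(y-Ax)$ has norm at least $9\sigma$.

Replace a uniformly random atom $a_i$ by an independent random atom $a$ with mean $v_{\le n_0}$. The residual becomes $R-\Pi A(a-a_i)/s$. We have
$$\mathbb E\,\Pi A(a-a_i)=R-\Pi Av_{>n_0},\qquad\|A(a-a_i)\|\le4\sigma\sqrt s.$$
Since the call did not misfire, the squared residual of every neighbor is at least $(1-\frac1{2s})\|R\|^2$. Averaging over the replacement gives
$$\Big(1-\frac1{2s}\Big)\|R\|^2\le\|R\|^2-\frac2s\Big(\|R\|^2-\langle R,Av_{>n_0}\rangle\Big)+\frac{16\sigma^2}s.$$
Hence $\langle R,Av_{>n_0}\rangle\ge\frac34\|R\|^2-8\sigma^2\ge\frac12\|R\|^2$. This proves (14) for $f=R/\|R\|$.

By Lemma 6.1 and (10), inequality (14) implies $\langle f,\Delta v_{>n_0}\rangle\ge\sigma$, and so $\|\Delta^\top f\|^2\ge n_0/s$. Within each of the two types of update, the vectors $f$ are orthonormal. Their total number $N'$ therefore satisfies
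$$\dim U'\le N'\le2\,\frac s{n_0}\,\|\Delta\|_F^2.\tag{15}$$

**Updates caused by short images.** Consider either all updates in Audit B, or all updates in Step 2 in which the first term attains the maximum. Let $z_1,\dots,z_d\in\mathcal Z$ be the returned vectors. They are linearly independent; let $Z$ be their span. Let $\delta_i$ be the distance of $z_i$ from the span of $z_1,\dots,z_{i-1}$. Each score was at least $-1/10$. With $\Pi'$ denoting the final projection, it follows that
$$\|\Pi'Az_i\|+\sigma\le\delta_i/8.$$

Define a map on $Z$ by $Tz=(\Pi'Az,\ z/(2\sqrt s))$. Since $\|z_i\|\le2\sigma\sqrt s$, we have $\|Tz_i\|\le\delta_i/8$. The vectors $z_i$ span a parallelepiped of volume $\prod_i\delta_i$. By Hadamard's inequality, the product of the singular values of $T$ is at most $8^{-d}$.

All these singular values are at least $1/(2\sqrt s)$. By (R2), we have $\|Az\|\ge\|z\|/4$ on a subspace of $Z$ of codimension at most $0.16\,d/\ln n$. Requiring also $\Pi'Az=Az$ increases the codimension by at most $N'$. So at most $\beta=N'+0.16\,d/\ln n$ singular values of $T$ are below $1/4$, and
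$$4^{-d}(2\sqrt s)^{-\beta}\le8^{-d}.$$
Thus $d\le\beta\log_2(2\sqrt s)\le\beta\ln n$, which gives $d\le2N'\ln n$.

**Updates caused by long images.** Suppose Step 2 makes $d$ updates of the type just counted and $d'$ others. For each of the others, the unit vector $Qz/\|Qz\|$ has an image under $A$ of norm at least $3$. These vectors are orthonormal and lie in the final subspace $D$, which is spanned by $d+d'$ independent members of $\mathcal Z$. By (R2), $d'\le(d+d')/(100\ln n)$, so $d'\le d$.

In total, $N\le N'+6N'\ln n\le7N'\ln n$. Combining this with (15) proves the lemma. ∎
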